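# Simultaneous Inference with the Upper Confidence Bound Algorithm: Exact Coverage and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khamaru and Zhang proved that the Upper Confidence Bound (UCB) algorithm is stable, so that each arm can be analyzed as an i.i.d. sample. They allow the number of arms $K$ to grow with the horizon $T$ under the condition $\log K/\log T\to0$. We show that this condition is the exact limit of i.i.d.-style *simultaneous* inference, for UCB and for every algorithm with a UCB-type bound on its arm pulls. With $K=T^{\beta+o(1)}$ arms and small gaps, classical intervals of nominal simultaneous level $1-\alpha$ have limiting coverage $(1-\alpha)^{1/(1-\beta)}$ under UCB. Shifting their centers raises this to $(1-\alpha)^{1/\sqrt{1-\beta}}$. For Gaussian rewards, no algorithm that meets the Lai–Robbins bound on each arm does better in the worst case, whichever estimators are used as centers. We also find the exact optimum for every larger exploration budget. If only the total regret must be logarithmic, nominal coverage remains impossible for $0<\beta<1/2$ and becomes possible for $\beta>1/2$.

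## 1. Introduction

Bandit algorithms are often used to screen many alternatives. Afterwards, the analyst wants confidence intervals that hold for all arms at once, because the arms worth reporting are chosen after seeing the data. The sample sizes depend on the rewards, so classical intervals need a justification.

Khamaru and Zhang [8] gave one for UCB. They showed that its arm pulls are asymptotically deterministic, which makes each sample mean asymptotically normal. Their result for growing $K$ assumes $\log K/\log T\to0$ and a positive fraction of near-optimal arms. The first assumption enters their proof through a union bound, and one might expect a better proof or a better algorithm to remove it. We show that it cannot be removed for simultaneous inference, and we compute the coverage that is lost when it fails.

### 1.1. Related work

#### 1.1.1. Multiarmed bandits and the UCB algorithm

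The logarithmic guarantees of UCB and the matching lower bound are classical [1, 9, 11]. Deterministic approximations to its arm pulls appear in [7, 8, 4], and their fluctuations are studied in [2]. Several minimax optimal variants of UCB are unstable [13]. Lower bounds that trade worst-case regret against the variability of the arm pulls are proved in [3, 18].

#### 1.1.2. Statistical inference with adaptively collected data

The link between stability and normality is due to Lai and Wei [10]. Han, Khamaru and Zhang [4] give a quantitative central limit theorem for a single UCB arm that allows growing $K$. For fixed $K$, Wang, Chen and Lu [19] find the leading bias of the $z$-statistic under stable index algorithms. Imbens et al. [5] construct max-type tests for adaptive experiments with many arms. Trade-offs between regret and estimation error or interval length, caused by undersampling poor arms, are studied in [17, 22].

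We borrow several ideas. Describing an index policy by first passages below a common level is standard; see [20] and the comparison argument in [4]. Our formula (B.1) is an instance of the tangent approximation for Brownian exit densities [6], and we derive it by the change of measure used for repeated significance tests [16]. Averaging sequential coverage over a prior follows Woodroofe [21]. Lemma 5.4 is the Lai–Robbins argument [9].

### 1.2. Failure of simultaneous intervals: A closer look

Take $K=\sqrt T$ identical Gaussian arms, and form the usual intervals with simultaneous level 95%. Under the UCB algorithm of [8], Theorem 3.1 shows that their coverage tends to 90.25%. With $K=T^{0.9}$ it tends to about 60%.

The cause lies in the far tails. When many arms compete and $\gamma=\sqrt{2\log T}$, the $z$-statistic of an arm behaves as if it had density $\phi(u)\gamma/(\gamma+u)$. The extra factor tends to one for fixed $u$. Simultaneous coverage, however, depends on $u\approx\pm\sqrt{2\log K}$, where the factor tends to one only if $\log K/\log T\to0$. This raises the following question.

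> *Can another estimator, or another algorithm with logarithmic regret, restore the i.i.d. coverage at the i.i.d. width?*

### 1.3. Contributions

(a) We find the exact limiting simultaneous coverage under UCB for $K=T^{\beta+o(1)}$. No fraction of near-optimal arms is required. The formula yields asymptotically exact simultaneous intervals for polynomially many arms.

(b) We prove a matching lower bound on the error probability, valid for all estimators and all algorithms with a logarithmic bound on the pulls of each suboptimal arm. In this class, nominal coverage at the i.i.d. width is attainable if and only if $\beta=0$.

(c) Under a bound on total regret alone, we show that the impossibility has a second threshold, at $\beta=1/2$.

### 1.4. Organization

Section 2 sets up the problem. Section 3 treats UCB, and Section 4 treats general algorithms. Section 5 proves the theorems, and Section 6 discusses their scope. The appendices prove the corollaries and technical lemmas.

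## 2. Problem set up

Arm $a\in[K]$ produces i.i.d. rewards with mean $\mu_a$ and variance one, independently of the other arms. The reward laws may depend on $T$. Write $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. Let $n_a$ and $\bar X_a$ be the number of pulls and the sample mean of arm $a$ after $T$ rounds, and put
$$Z_a=\sqrt{n_a}\,(\bar X_a-\mu_a).$$
Let $S_a(n)$ be the sum of the first $n$ centered rewards of arm $a$. Algorithms may be randomized, may know $T$ and $K$, and pull each arm at least once.

> **Algorithm 1: UCB($c$).** Set $\gamma=\sqrt{2c\log T}$ and pull each arm once. In every later round, pull an arm with the largest index. The index of arm $a$ after $n$ pulls is $\mu_a+S_a(n)/n+\gamma/\sqrt n$, its sample mean plus $\gamma/\sqrt n$. Ties are broken arbitrarily.

The algorithm of [8] is UCB(1). Throughout, $T\to\infty$ and
$$K\to\infty,\qquad \frac{\log K}{\log T}\to\beta\in[0,1).$$
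The mean vectors range over
$$\Theta_T=\{\mu\in\mathbb R^K:\max_a\Delta_a\le\delta\},\qquad\text{where }\ \delta\log T\to0\ \text{ and }\ \delta=T^{-o(1)}.$$
One may take $\delta=(\log T)^{-2}$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The letter $C$ denotes a constant that may change between lines.

### 2.1. Simultaneous coverage at the i.i.d. width

Fix $\alpha\in(0,1)$ and put $\lambda=-\log(1-\alpha)$. The Šidák critical value [15] is the number $z$ with $(1-2\bar\Phi(z))^K=1-\alpha$. Thus
$$2K\bar\Phi(z)\to\lambda,\qquad z^2\sim2\log K.$$
For estimators $\hat\mu_1,\dots,\hat\mu_K$, each of which may use all the data, define
$$\text{(Coverage:)}\qquad \mathcal C_T(\mu)=\mathbb P_\mu\Big(|\hat\mu_a-\mu_a|\le z/\sqrt{n_a}\ \text{ for all }a\in[K]\Big).$$
The choice $\hat\mu_a=\bar X_a$ gives the *Wald intervals*. With Gaussian rewards and any nonadaptive design, their coverage is exactly $1-\alpha$.

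## 3. Main results

**Theorem 3.1.** *Run UCB($c$) on $\nu$-sub-Gaussian rewards, where $\nu\ge1$ is fixed and $\nu^2\beta<c$. Put $r=\sqrt{\beta/c}$. Fix $s\in\mathbb R$ and let $\hat\mu_a=\bar X_a+s/(z\sqrt{n_a})$. Then, uniformly over $\mu\in\Theta_T$,*
$$\mathcal C_T(\mu)\to(1-\alpha)^{\theta(s)},\qquad \theta(s)=\frac12\Big(\frac{e^{s}}{1+r}+\frac{e^{-s}}{1-r}\Big).$$
*The Wald intervals have exponent $\theta(0)=(1-\beta/c)^{-1}$. The best shift, $s=\operatorname{artanh}r$, has exponent $(1-\beta/c)^{-1/2}$.*

For Gaussian rewards and $c=1$, the theorem covers every $\beta<1$. The limit does not depend on how the means are arranged within $\Theta_T$, and the Wald intervals attain their nominal level exactly when $\beta=0$.

The condition $\delta\log T\to0$ ensures that every arm is pulled many more than $(\log T)^3$ times. This is Cramér's usual requirement for approximating tails at distance $\sqrt{\log T}$, even for i.i.d. data. The near-optimal arms of [8] have gaps $O(\sqrt{K\log T/T})$, which are far smaller than $\delta$.

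### Comparison to prior work

The marginal error bound in [4, Theorem 4.2] decays like a power of $1/\log T$. It therefore cannot resolve probabilities of order $1/K$ when $\beta>0$. For fixed $K$, the work [19] finds one-sided errors of order $(\log T)^{-1/2}$, whose leading terms cancel in two-sided tests. Theorem 3.1 shows what remains in the far tails: the factors $1/(1+r)$ and $1/(1-r)$ average to $1/(1-r^2)$, so the loss of coverage does not vanish.

### 3.1. Statistical inference

The exact limit shows how to recalibrate the intervals.

**Corollary 1.** *In the setting of Theorem 3.1, compute the Wald intervals at nominal level $(1-\alpha)^{1-\beta/c}$. Their simultaneous coverage tends to $1-\alpha$, uniformly over $\Theta_T$. This remains true if each width is multiplied by that arm's sample standard deviation.*

Khamaru and Zhang also observe that UCB is fair, in that equal arms receive asymptotically equal numbers of pulls. Their growth condition is necessary for this to hold uniformly over the arms.

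**Corollary 2.** *In the setting of Theorem 3.1, if all means are equal, then*
$$\frac{\max_an_a}{\min_an_a}\stackrel{p}{\longrightarrow}\Big(\frac{1+r}{1-r}\Big)^2.$$

## 4. Can another algorithm or estimator do better?

In this section the rewards are $\mathcal N(\mu_a,1)$. For $c\ge1$, let $\mathcal A(c)$ be the class of algorithms satisfying
$$\limsup_{T\to\infty}\ \sup_{\mu\in\Theta_T}\ \max_a\ \frac{\Delta_a^2\,\mathbb E_\mu n_a}{2\log T}\le c.\tag{4.1}$$
This is the usual form of a logarithmic guarantee, and $c=1$ is the Lai–Robbins constant. The class contains UCB($c$) by Lemma 5.5. Its members need not be stable or index-based.

For $k\in\{1,1/2\}$, define
$$\psi_k(c)=(1-\beta/c)^{-k},\qquad f_k(c)=(1-\alpha)^{\psi_k(c)}.$$
Let $\bar f_k$ be the least concave majorant of $f_k$ on $[1,\infty)$. Equivalently, $\bar f_k(c)$ is the supremum of $\mathbb Ef_k(\chi)$ over finitely valued random variables $\chi\ge1$ with $\mathbb E\chi\le c$.

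**Theorem 4.1.** *Let $0<\beta<1$ and $c\ge1$. Every algorithm in $\mathcal A(c)$ satisfies*
$$\limsup_{T\to\infty}\inf_{\mu\in\Theta_T}\mathcal C_T(\mu)\le\begin{cases}\bar f_1(c)&\text{for the Wald intervals},\\ \bar f_{1/2}(c)&\text{for arbitrary estimators}.\end{cases}$$
*Both bounds are strictly below $1-\alpha$, and neither can be lowered.*

*If $c=1$, or if $c\ge2\beta$ and $\alpha\le1/2$, then $\bar f_k(c)=f_k(c)$. In these cases UCB($c$) attains the two bounds with the two choices of $s$ in Theorem 3.1.*

Thus the algorithm of [8] has the best worst-case coverage in $\mathcal A(1)$. For $\beta>0$, no bias correction and no constant multiple of the exploration budget restores the nominal level.

The widths use the realized sample sizes, so they already account for the undersampling of poor arms. The loss in Theorem 4.1 comes from adaptivity. The impossibility also extends to any parameter set containing $\Theta_T$, since enlarging the set strengthens (4.1) and lowers the infimum.

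### Comment on the condition (4.1)

A weaker requirement bounds only the total regret: for some constant $C$ and all large $T$,
$$\sum_a\Delta_a\mathbb E_\mu n_a\le C\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}\qquad\text{for all }\mu\in\Theta_T.\tag{4.2}$$

**Theorem 4.2.**

*(a) If $0<\beta<1/2$, then every algorithm satisfying (4.2), with any estimators, has $\limsup_T\inf_{\mu\in\Theta_T}\mathcal C_T(\mu)<1-\alpha$.*

*(b) If $1/2<\beta<1$, then some algorithm satisfying (4.2), with suitable estimators, has $\inf_{\mu\in\Theta_T}\mathcal C_T(\mu)\to1$.*

Under (4.2), an algorithm may abandon an arm once it lies about $\sqrt{2\log(T/K)}$ standard errors below the best arm. The threshold $\beta=1/2$ is where this distance equals the critical value $\sqrt{2\log K}$.

## 5. Proofs of Theorems

We use two published results. Below, $W$ is a standard Brownian motion and $Z(t)=W(t)/\sqrt t$. The process $s\mapsto Z(e^s)$ is stationary, with covariance $e^{-|s|/2}$.

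* **Pickands' theorem** [12, Theorem 12.2.9]. For fixed $h>0$, as $y\to\infty$,
$$\mathbb P\Big(\max_{0\le s\le h}Z(e^s)\ge y\Big)\sim\frac h2\,y\,\phi(y).\tag{5.1}$$
* **Sakhanenko's form of the Komlós–Major–Tusnády coupling** [14]. Let $S$ be a random walk with centered, unit-variance, $\nu$-sub-Gaussian steps, and let $N\ge2$. There is a coupling with $W$ such that, for all $y>0$,
$$\mathbb P\Big(\max_{n\le N}|S(n)-W(n)|>C_\nu(\log N+y)\Big)\le e^{-y}.\tag{5.2}$$

We also need a standard peeling bound.

**Lemma 5.1.** *Let $S$ be a random walk with centered $\nu$-sub-Gaussian steps, or a Brownian motion with $\nu=1$. For $q>1$ and $y>0$,*
$$\mathbb P\big(|S(t)|\ge y\sqrt t\text{ for some }1\le t\le N\big)\le2(1+\log_qN)\,e^{-y^2/(2q\nu^2)}.$$

### 5.1. Proof of Theorem 3.1

Fix $r'\in(\nu r,1)$ and put $\kappa=(1-r')/2$. Note that $z/\gamma\to r$. For $x>0$, define
$$\sigma(x)=\inf\{t\ge(\kappa\gamma/x)^2:Z(t)+\gamma\le x\sqrt t\}\wedge(3\gamma/x)^2,\qquad \zeta=x\sqrt{\sigma(x)}-\gamma.$$
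For $\eta>0$, define the window
$$J=\{\sigma(x)\}\cup\big\{t\in[\sigma(x),(3\gamma/x)^2]:Z(t')+\gamma\ge(1-\eta)x\sqrt{t'}\text{ for all }t'\in[\sigma(x),t]\big\}.$$
By Brownian scaling, the joint law of $\zeta$, $\min_JZ$ and $\max_JZ$ does not depend on $x$.

**Lemma 5.2.** *We have $\mathbb E\zeta^2=O(1)$. Suppose that $\eta\gamma z\to0$ and $y=z+(s+o(1))/z$ for a fixed real $s$. If $Y$ is any of $\zeta$, $\min_JZ$ and $\max_JZ$, then*
$$K\,\mathbb P(Y>y)\to\frac{\lambda e^{-s}}{2(1+r)},\qquad K\,\mathbb P(Y<-y)\to\frac{\lambda e^{-s}}{2(1-r)}.$$

Lemmas 5.1 and 5.2 are proved in Appendix B.

#### 5.1.1. Proof idea

UCB pulls each arm until its index falls to a common level. We trap this level between two deterministic numbers. For all but $o(K)$ arms, this places $n_a$ in a window that depends only on arm $a$. These windows are independent, and Lemma 5.2 applies to each. It suffices to treat an arbitrary sequence $\mu\in\Theta_T$.

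#### 5.1.2. Reduction to first passage times

Let
$$\tau_a(x)=\min\{n\ge1:S_a(n)+\gamma\sqrt n\le xn\}.$$
Fix a level $\ell>\mu^\star$ and abbreviate $\tau_a=\tau_a(\ell-\mu_a)$. An arm with exactly $\tau_a$ pulls has index at most $\ell$, while an arm with fewer pulls has index above $\ell$. Hence no arm passes its count $\tau_a$ until all arms have reached theirs. It follows that
$$\sum_a\tau_a\ge T\ \Rightarrow\ n_a\le\tau_a\ \text{for all }a,\qquad\quad\sum_a\tau_a\le T\ \Rightarrow\ n_a\ge\tau_a\ \text{for all }a.\tag{5.3}$$

Couple each $S_a$ with a Brownian motion $W_a$ by (5.2), independently across arms, and define $\sigma_a$ from $W_a$. Let $\mathcal E_T$ be the event that, for all $a$, all integers $1\le n\le T^2$ and all real $1\le t\le T^2$,
$$|S_a(n)|\le r'\gamma\sqrt n,\qquad|W_a(t)|\le r'\gamma\sqrt t,\qquad|S_a(\lfloor t\rfloor)-W_a(t)|\le C\log T.$$
Then $\mathbb P(\mathcal E_T)\to1$. For the first two bounds, use Lemma 5.1 with $q$ close to one and the inequality $cr'^2/\nu^2>\beta$. For the third, use (5.2) and a union bound on Brownian increments over unit intervals.

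Let $T^{-1/2}/2\le x=o(1)$. On $\mathcal E_T$, the time $\sigma_a(x)$ is the first $t\ge1$ with $W_a(t)+\gamma\sqrt t\le xt$, and both $\sigma_a(x)$ and $\tau_a(x)$ lie in $[(2\kappa\gamma/x)^2,(2\gamma/x)^2]$. For a large constant $C_0$ and $T^{-1/2}\le x=o(1)$, we claim that on $\mathcal E_T$,
$$\sigma_a(x+C_0x^2)\le\tau_a(x)\le\sigma_a(x-C_0x^2).\tag{5.4}$$
Indeed, at $n=\tau_a(x)$,
$$W_a(n)+\gamma\sqrt n\le xn+C\log T\le(x+C_0x^2)n.$$
At $t=\sigma_a(x-C_0x^2)$ and $n=\lfloor t\rfloor$,
$$S_a(n)+\gamma\sqrt n\le(x-C_0x^2)t+C\log T\le xn.$$

#### 5.1.3. Locating the common level

Put $M=\mathbb E(\gamma+\zeta)^2\in[\kappa^2\gamma^2,9\gamma^2]$. Since $|\zeta|\le2\gamma$ and $\mathbb E\zeta^2=O(1)$,
$$\mathbb E\sigma(x)=M/x^2,\qquad\operatorname{Var}\sigma(x)\le C\gamma^2/x^4.\tag{5.5}$$
Set $\bar x=\sqrt{MK/T}=T^{-(1-\beta)/2+o(1)}$. For $\ell>\mu^\star$, define
$$F(\ell)=M\sum_a(\ell-\mu_a)^{-2},\qquad Q(\ell)=\Big(\sum_a(\ell-\mu_a)^{-3}\Big)^{-1/3},\qquad e(\ell)=\sqrt z\,\big(\gamma Q(\ell)^{-2}+\bar xT\big).$$
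Because $Q^{-2}\le F/M$, we have $e=o(F+T)$ uniformly in $\ell$. By continuity, some $\ell_0>\mu^\star$ satisfies $F(\ell_0)=T+e(\ell_0)$, and then $T\le F(\ell_0)\le2T$.

Write $x_a=\ell_0-\mu_a$, $Q=Q(\ell_0)$ and $e=e(\ell_0)$. The bounds on $F(\ell_0)$ and Hölder's inequality give
$$\frac{\bar x}{\sqrt{2K}}\le x_a\le\bar x+\delta,\qquad Q\le\min_ax_a,\qquad Q\le K^{-1/3}\bar x,\qquad M\sum_ax_a^{-1}\le\sqrt2\,\bar xT.\tag{5.6}$$

Let $h_1=C_1\sqrt z\,Q/\gamma$, $h_2=C_1\sqrt z\,\bar x^2$ and $h=\max(h_1,h_2)$. For large $T$ we have $h_1\le Q$ and $h\le\bar x$. The inequality $x^{-2}-(x+h_i)^{-2}\ge x^{-2}h_i/(x+h_i)$ yields
$$F(\ell_0)-F(\ell_0+h_1)\ge\frac{Mh_1}{2Q^3},\qquad F(\ell_0)-F(\ell_0+h_2)\ge\frac{Th_2}{4\bar x}.$$
For the second bound, note that arms with $x_a>2\bar x$ contribute at most $T/4$ to $F(\ell_0)$, so the others contribute at least $3T/4$. For a large constant $C_1$, the larger of the two decrements is at least $2e$. Hence $F(\ell_0+h)\le T-e$.

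Put $y_a=x_a+h$ and consider the sums
$$\sum_a\sigma_a(x_a+C_0x_a^2)\qquad\text{and}\qquad\sum_a\sigma_a(y_a-C_0y_a^2).$$
By (5.5) and (5.6), their means differ from $F(\ell_0)$ and $F(\ell_0+h)$, respectively, by $O(\bar xT)=o(e)$. Their standard deviations are at most
$$C\gamma\Big(\sum_ax_a^{-4}\Big)^{1/2}\le C\gamma Q^{-2}=o(e).$$
By Chebyshev's inequality and (5.4), $\sum_a\tau_a(y_a)\le T\le\sum_a\tau_a(x_a)$ with probability tending to one. Now (5.3) and (5.4) show that, with probability tending to one,
$$\sigma_a(x_a^+)\le n_a\le\sigma_a(x_a^-)\quad\text{for all }a,\tag{5.7}$$
where $x_a^+=y_a+C_0y_a^2$ and $x_a^-=x_a-C_0x_a^2$ are deterministic.

#### 5.1.4. Computing the coverage

Work on $\mathcal E_T$ and (5.7). Every arm satisfies $\sqrt{n_a}\ge\gamma/(C(\delta+\bar x))$. Therefore
$$\max_a\big|Z_a-W_a(n_a)/\sqrt{n_a}\big|\le C\gamma(\delta+\bar x)=o(1/z).\tag{5.8}$$
The interval for arm $a$ misses exactly when $Z_a>z-s/z$ or $Z_a<-z-s/z$.

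Call arm $a$ *regular* if $x_a\ge\bar x/z^3$. Since $F(\ell_0)\le2T$, at most $2K/z^6$ arms are irregular. For an irregular arm, (5.6) and (5.7) confine $n_a$ to a deterministic interval whose endpoints have ratio at most $CK$. By stationarity and (5.1), $|W_a(t)|/\sqrt t$ exceeds $z-O(1/z)$ on that interval with probability at most
$$C(\log K)\,z\phi(z)\le Cz^4/K.$$
So the probability that some irregular arm misses tends to zero.

Let $\eta$ be the maximum of $1-x_a^-/x_a^+$ over the regular arms. By (5.6),
$$\eta\le Cz^{7/2}\big(K^{-1/3}/\gamma+\bar x\big)+C(\delta+\bar x)=o\big(1/(\gamma z)\big).$$
Let $J_a$ be the window built from $W_a$, $x_a^+$ and $\eta$. For a regular arm we have $n_a\in J_a$. This follows from (5.7), because $W_a(t)/\sqrt t+\gamma\ge x_a^-\sqrt t$ for $1\le t\le\sigma_a(x_a^-)$, and $\sigma_a(x_a^-)\le(2\gamma/x_a^-)^2\le(3\gamma/x_a^+)^2$.

Let $Y_a^{\min}$ and $Y_a^{\max}$ be the extremes of $W_a(t)/\sqrt t$ over $J_a$. By (5.8), up to deterministic $o(1/z)$ changes in the thresholds, a miss at a regular arm is implied by
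$$\{Y_a^{\min}>z-s/z\}\cup\{Y_a^{\max}<-z-s/z\},$$
and it implies
$$\{Y_a^{\max}>z-s/z\}\cup\{Y_a^{\min}<-z-s/z\}.$$
Each family of events is independent across arms. By Lemma 5.2, each event has probability $(\lambda\theta(s)+o(1))/K$. There are $(1-o(1))K$ regular arms, so $\mathcal C_T(\mu)\to e^{-\lambda\theta(s)}$. ∎

### 5.2. Proof of Theorem 4.1

#### 5.2.1. A bound on posterior coverage

Fix $R>1$ and a density $\xi$ that is continuous and positive on its support $[1/R,R]$. Put $\delta_0=\delta/(2R)$ and consider the prior
$$\mu_1=0,\qquad\mu_a=-\delta_0D_a\quad(a\ge2),\qquad D_a\ \text{i.i.d. with density }\xi.$$
It is supported in $\Theta_T$, and all its nonzero gaps are $T^{-o(1)}$. For $a\ge2$, define
$$\Gamma_a=-\sqrt{n_a}\,\bar X_a,\qquad\hat D_a=-\bar X_a/\delta_0,\qquad\rho_a=z/\Gamma_a.$$
Then
$$\Gamma_a=\sqrt{n_a}\,\Delta_a-Z_a,\qquad D_a=\hat D_a(1+Z_a/\Gamma_a).\tag{5.9}$$

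Fix $b>\beta$ and put $H=2/(1-\sqrt{\beta/b})$. Call an arm $a\ge2$ *typical* if
$$\Gamma_a\ge\sqrt{2b\log T}\qquad\text{and}\qquad H/R\le\hat D_a\le R/H.$$
This property depends only on the data. For a typical arm, set $w_a^\pm=\xi(\hat D_a(1\pm\rho_a))/\xi(\hat D_a)$.

**Lemma 5.3.** *For every algorithm,*
$$\inf_{\mu\in\Theta_T}\mathcal C_T(\mu)\le\mathbb E\exp\Big(-\frac\lambda K\sum_{a\text{ typical}}m_a\Big)+o(1),$$
*where the expectation includes the prior. Here $m_a=(w_a^++w_a^-)/2$ for the Wald intervals, and $m_a=(w_a^+w_a^-)^{1/2}$ for arbitrary estimators.*

*Proof.* Condition on the history and on all external randomization. As a function of $\mu$, the likelihood is proportional to $\prod_a\phi(\sqrt{n_a}(\bar X_a-\mu_a))$. Thus $Z_2,\dots,Z_K$ are independent under the posterior $\Pi$. By (5.9), the posterior density of $Z_a$ for a typical arm is proportional to
$$\phi(u)\,\frac{\xi(\hat D_a(1+u/\Gamma_a))}{\xi(\hat D_a)}.$$
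The ratio is bounded. For large $T$ and $|u|\le z+2$, the argument of $\xi$ lies in its support. Since $\xi$ is uniformly continuous there and $\Gamma_a\to\infty$, the normalizing constant tends to one. For the same reason, the ratio equals $(1+o(1))w_a^\pm$ when $\pm u\in[z-1,z+2]$. Hence, uniformly over typical arms and $t\in[z-1,z+1]$,
$$\Pi(\pm Z_a>t)\ge(1-o(1))\,w_a^\pm\,\bar\Phi(t).$$

Given the data, $v=\sqrt{n_a}(\hat\mu_a-\bar X_a)$ is a constant, and the interval misses when $|Z_a+v|>z$. If $|v|\le z^{-1/2}$, the posterior probability of a miss is at least
$$(1-o(1))\,\bar\Phi(z)\,\big(w_a^+e^{zv}+w_a^-e^{-zv}\big).$$
The bracket equals $w_a^++w_a^-$ at $v=0$, and it is always at least $2(w_a^+w_a^-)^{1/2}$. If $|v|>z^{-1/2}$, one tail alone contributes at least $\bar\Phi(z)e^{\sqrt z}/C$, which is larger for large $T$.

In all cases, a typical arm misses with posterior probability at least $(\lambda-o(1))m_a/K$. Multiply the coverage probabilities and use $1-p\le e^{-p}$. Since the $m_a$ are bounded, averaging over the data gives the claim. ∎

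#### 5.2.2. Most arms are typical

Lemma 5.1 with $q=2$ gives, for every algorithm,
$$\mathbb E_\mu Z_a^2\le\mathbb E\max_{n\le T}S_a(n)^2/n=O(\log\log T).\tag{5.10}$$

**Lemma 5.4.** *Put $b^\star=1$ under (4.1) and $b^\star=1-\beta$ under (4.2), and let $b<b^\star$. Uniformly over $a\ge2$ and $\mu$ in the support of the prior,*
$$\mathbb P_\mu\big(\Gamma_a\ge\sqrt{2b\log T}\big)\to1\qquad\text{and}\qquad\hat D_a/D_a\stackrel p\to1.$$

*Proof.* Choose $b'\in(b,b^\star)$ and $\varepsilon\in(0,1)$ with $b'':=(1+\varepsilon)^2b'+\varepsilon<b^\star$. Let $\mu'$ agree with $\mu$ except that $\mu'_a=\varepsilon\Delta_a$. Then $\mu'\in\Theta_T$, arm 1 is suboptimal under $\mu'$, and all nonzero gaps of $\mu'$ are $T^{-o(1)}$. Markov's inequality and the assumed guarantee give
$$\mathbb P_\mu(n_1<T/2)\le T^{\beta-1+o(1)},\qquad\mathbb P_{\mu'}(n_1\ge T/2)\le T^{-b^\star+o(1)}.$$

Put $d=(1+\varepsilon)\Delta_a$ and $N=2b'\log T/\Delta_a^2$. The log-likelihood ratio of $\mu$ to $\mu'$ is $n_ad^2/2-dS_a(n_a)$, with $S_a$ centered under $\mu$. By Kolmogorov's inequality, $\max_{n\le N}d|S_a(n)|\le\varepsilon\log T$ with $\mathbb P_\mu$-probability $1-O(1/\log T)$. On this event, $n_a\le N$ implies that the log-likelihood ratio is at most $b''\log T$. Therefore
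$$\mathbb P_\mu(n_a\le N)\le o(1)+T^{b''}\,\mathbb P_{\mu'}(n_1\ge T/2)\to0.$$
Both claims now follow from (5.9) and (5.10). ∎

Let $p$ be the expected fraction of arms that are not typical, counting arm 1. For $\beta<b<b^\star$, Lemma 5.4 gives
$$p\le\mathbb P\big(D_2\notin[2H/R,\,R/(2H)]\big)+o(1).\tag{5.11}$$

#### 5.2.3. The log-uniform prior

Take $b\in(\beta,1)$ and $\xi(x)=1/(2x\log R)$. Then $p\le\log(2H)/\log R+o(1)$ and $w_a^\pm=1/(1\pm\rho_a)$. Hence $m_a=(1-\rho_a^2)^{-k}$, with $k=1$ for the Wald intervals and $k=1/2$ for arbitrary estimators.

Set $\chi_a=\max\{1,\Gamma_a^2/(2\log T)\}$ for typical arms and $\chi_a=1$ for the others. Let $\bar\chi$ be the average of the $\chi_a$. For typical arms, $m_a\ge\psi_k(\chi_a)-o(1)$ uniformly. The function $\psi_k$ is convex, and $u\mapsto e^{-\lambda u}$ is $\lambda$-Lipschitz on $[0,\infty)$. Lemma 5.3 and Jensen's inequality therefore give
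$$\inf_\mu\mathcal C_T(\mu)\le\mathbb Ef_k(\bar\chi)+\lambda\psi_k(1)p+o(1)\le\bar f_k(\mathbb E\bar\chi)+\lambda\psi_k(1)p+o(1).$$

By (4.1), (5.9) and (5.10), $\mathbb E\Gamma_a^2\le(c+o(1))\,2\log T$. Consequently
$$\mathbb E\bar\chi\le c+(1-b)+p+o(1).$$
The function $\bar f_k$ is nondecreasing. It is continuous on $(1,\infty)$ by concavity, and at $1$ because $f_k$ is Lipschitz on $[1,\infty)$. Letting $T\to\infty$, then $R\to\infty$, and then $b\uparrow1$ proves both bounds.

#### 5.2.4. Sharpness

The following facts are proved in Appendix B.

**Lemma 5.5.** *(a) For Gaussian rewards, $x>0$ and $0<\varepsilon<1$,*
$$\mathbb E\tau_a(x)\le1+\frac{\gamma^2}{(1-\varepsilon)^2x^2}+\frac2{\varepsilon^2x^2}.$$
*Moreover, UCB($c$) belongs to $\mathcal A(c)$ for $c\ge1$.*

*(b) Let $\beta>0$ and $c\ge1$. Then $\bar f_k(c)<1-\alpha$. If $c=1$, or if $c\ge2\beta$ and $\alpha\le1/2$, then $\bar f_k(c)=f_k(c)$.*

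Draw a finitely valued $\chi\ge1$ with $\mathbb E\chi\le c$, and run UCB($\chi$). This algorithm belongs to $\mathcal A(c)$. By Theorem 3.1, its coverage tends uniformly to $\mathbb Ef_1(\chi)$ with $s=0$, and to $\mathbb Ef_{1/2}(\chi)$ with $s=\operatorname{artanh}\sqrt{\beta/\chi}$. Taking the supremum over $\chi$ shows that neither bound can be lowered. The remaining claims follow from Lemma 5.5(b). ∎

### 5.3. Proof of Theorem 4.2

#### 5.3.1. The case $0<\beta<1/2$

Use the construction of Section 5.2.1 with $b=1/2$ and $\xi(x)\propto(1+x)^{-2}$ on $[1/R,R]$, where $R$ is large. The constants below do not depend on $R$. By (5.11), $p\le C/R+o(1)$. For a typical arm, put $\tilde\rho_a=\rho_a\hat D_a/(1+\hat D_a)$. Then $w_a^\pm=(1\pm\tilde\rho_a)^{-2}$, so
$$m_a=(1-\tilde\rho_a^2)^{-1}\ge1+\tilde\rho_a^2.$$

Since $\mathbb ED_a^{-1}\le C\log R$, averaging (4.2) over the prior gives
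$$\frac1K\sum_{a\ge2}\mathbb E\big[n_a\Delta_a^2\,1\{D_a\le2\}\big]\le C_2\log R\,\log T.$$
Also $\mathbb P(1\le D_a\le2)\ge1/6$. By Markov's inequality, the expected fraction of arms satisfying
$$1\le D_a\le2\qquad\text{and}\qquad n_a\Delta_a^2\le12C_2\log R\,\log T$$
is at least $1/12-o(1)$. Apart from an expected fraction $o(1)$, Lemma 5.4 shows that these arms are typical and have $\hat D_a\ge1/2$ and $\Gamma_a^2\le2n_a\Delta_a^2$. Because $z^2\sim2\beta\log T$ with $\beta>0$, they then satisfy $\tilde\rho_a^2\ge1/(C_3\log R)$.

Let $U\in[0,1]$ be the fraction of arms that are typical and satisfy this last inequality. Then $\mathbb EU\ge1/12-o(1)$, and Lemma 5.3 yields
$$\inf_\mu\mathcal C_T(\mu)\le e^{-\lambda}\,\mathbb Ee^{-\lambda U/(C_3\log R)}+\lambda p+o(1)\le(1-\alpha)\Big(1-\frac1{C\log R}\Big)+\frac CR+o(1).$$
For a large fixed $R$, the limit of the right side is below $1-\alpha$.

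#### 5.3.2. The case $1/2<\beta<1$

Choose $1-\beta<c'<c<\beta$ and run UCB($c$). Let $j$ be the number of optimal arms. Let $\mathcal G$ be the event that some optimal arm has index above $\mu^\star$ at all sample sizes $n\le T$. By Lemma 5.1 and independence, $\mathbb P(\mathcal G^c)\le T^{-c'j}$ for large $T$.

*Regret.* On $\mathcal G$, each suboptimal arm has $n_a\le\tau_a(\Delta_a)$. By Lemma 5.5(a), this event contributes at most $C\sum_{\Delta_a>0}(\log T)/\Delta_a$ to the regret. The complement contributes at most $T^{1-c'j}$. This quantity is at most $K/2$ when $j\le K/2$, and at most $1$ when $K/2<j<K$. In both cases it is at most $\sum_{\Delta_a>0}1/\Delta_a$. When $j=K$ the regret is zero. Hence (4.2) holds.

*Coverage.* Fix $\varepsilon>0$ with $\sqrt{c/\beta}+\varepsilon<1$.

For arms with $n_a\le z^2$, let $\hat\mu_a$ be the average of all $T$ rewards. This average is within $\delta+O_p(T^{-1/2})$ of every mean, and the half-widths of these intervals are at least one. So they all cover with probability tending to one.

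For the other arms, let $\hat\mu_a=\bar X_a-\varepsilon z/\sqrt{n_a}$. With probability tending to one, $\mathcal G$ holds, all observed centered rewards are at most $3\sqrt{\log T}$ in absolute value, and $\max_aZ_a\le(1+\varepsilon)z$ by Lemma 5.1. On $\mathcal G$, the index of arm $a$ exceeded $\mu^\star$ just before its last pull, so $S_a(n_a-1)\ge-\gamma\sqrt{n_a-1}$. Since $n_a>z^2$, it follows that
$$Z_a\ge-\gamma-O(1)\ge-(1-\varepsilon)z.$$
Thus $|Z_a-\varepsilon z|\le z$ for all these arms. All bounds are uniform over $\Theta_T$. ∎

## 6. Discussion

Stability describes the center of the law of each $z$-statistic, whereas simultaneous coverage depends on tails of probability $1/K$. Under UCB these tails are asymptotically Gaussian exactly when $\log K/\log T\to0$. Beyond that range, a logarithmic bound on the pulls of each arm forces a loss of coverage, and the algorithm of [8] suffers the smallest loss possible at its budget.

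The remedy is inexpensive. Corollary 1 widens the intervals by a relative amount $O(1/\log K)$, and Theorem 4.1 shows that some widening is unavoidable.

Two cases are not settled here. Theorem 3.1 does not cover gaps of constant order, where the arms have only $O(\log T)$ observations and our Brownian approximation is too coarse. Theorem 4.2 leaves open the boundary $\beta=1/2$.

## References

[1] Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.

[2] Chen, Y. and Lu, J. (2025). A characterization of sample adaptivity in UCB data. arXiv:2503.04855.

[3] Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.

[4] Han, Q., Khamaru, K. and Zhang, C.-H. (2024). UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.

[5] Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S. and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.

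[6] Jennen, C. and Lerche, H. R. (1981). First exit densities of Brownian motion through one-sided moving boundaries. *Z. Wahrsch. Verw. Gebiete* 55, 133–148.

[7] Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.

[8] Khamaru, K. and Zhang, C.-H. (2024). Inference with the Upper Confidence Bound algorithm. arXiv:2408.04595.

[9] Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 4–22.

[10] Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 154–166.

[11] Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms.* Cambridge University Press.

[12] Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

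[13] Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.

[14] Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)* 3, 4–49.

[15] Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 626–633.

[16] Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals.* Springer.

[17] Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS.*

[18] Wang, K., Ye, Y. and Zhong, H. (2026). Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841.

[19] Wang, L., Chen, Y. and Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

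[20] Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2, 1024–1033.

[21] Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.* 14, 1049–1067.

[22] *Optimal regret-inference tradeoffs in bandits: A geometric characterization* (2026). arXiv:2612.06557.

## Appendix A. Proofs of Corollaries

### A.1. Proof of Corollary 1

The first claim is Theorem 3.1 with $s=0$ at the adjusted level. For the second, recall from Section 5.1.4 that $\min_an_a\ge\gamma^2/(C(\delta+\bar x))^2$ with probability tending to one. Apply Bernstein's inequality to the centered rewards and their squares, with a union bound over arms and over sample sizes between this lower bound and $T$. With probability tending to one, all sample standard deviations are within $C(\delta+\bar x)=o(1/z^2)$ of one. This moves the thresholds in Section 5.1.4 by $o(1/z)$, which does not change the limit. ∎

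### A.2. Proof of Corollary 2

When the means are equal, the numbers $x_a^\pm=x^\pm$ do not depend on $a$. All arms are regular, and $x^+/x^-\to1$. Apply Lemma 5.2 to $\zeta$ for every fixed $s$, and use independence. For either sign, the maximum and minimum over $a$ of $x^\pm\sqrt{\sigma_a(x^\pm)}$ are $\gamma+z+O_p(1/z)$ and $\gamma-z+O_p(1/z)$. The claim follows from (5.7) and $z/\gamma\to r$. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1. Proof of Lemma 5.1

A crossing at a time in $[q^i,q^{i+1})$ implies $\max_{t\le q^{i+1}}|S(t)|\ge yq^{i/2}$. By the exponential maximal inequality, this has probability at most $2e^{-y^2/(2q\nu^2)}$. Sum over $0\le i\le\log_qN$. ∎

### B.2. Proof of Lemma 5.2

Take $x=1$, and write $\sigma=\sigma(1)$ and $t_0=(\kappa\gamma)^2$.

**Step 1: the law of $\zeta$.** Let $\mathcal B=\{\zeta<-r'\gamma\}\cup\{\zeta=2\gamma\}$. The first event forces $Z<-r'\gamma$ somewhere on $[t_0,4t_0]$. The second forces $Z(9\gamma^2)\ge2\gamma$. By (5.1) and $r'>r$,
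$$\mathbb P(\mathcal B)\le C\gamma\,\phi(r'\gamma)=o\big(1/(K\gamma^2)\big).$$
Outside $\mathcal B$ we have $Z(\sigma)=\zeta$.

Let $\mathbb P_0$ be the law under which $\tilde W(t)=W(t)-t$ is a standard Brownian motion. Under $\mathbb P_0$, the process $V(s)=\tilde W(t_0e^s)/\sqrt{t_0e^s}$ is stationary, and the stopping condition reads $V\le-\gamma$. Put
$$G(s)=\mathbb P_0\Big(\min_{[0,s]}V\le-\gamma\Big).$$
By stationarity, $G(s+h)-G(s)$ is the probability that $V$ stays above $-\gamma$ on $[-s,0]$ and reaches it on $(0,h]$. This is nonincreasing in $s$, so the monotone function $G$ is concave on $(0,\infty)$.

By (5.1), $G(s)/(\gamma\phi(\gamma))\to s/2$ for every $s>0$. Derivatives of concave functions lie between neighboring difference quotients. Hence the one-sided derivatives satisfy $G'(s)\sim\gamma\phi(\gamma)/2$, uniformly on compact subsets of $(0,\infty)$.

Outside $\mathcal B$ we have $\tilde W(\sigma)=-\gamma\sqrt\sigma$. There, the likelihood ratio at the bounded stopping time $\sigma$ is
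$$\frac{d\mathbb P}{d\mathbb P_0}=e^{-\tilde W(\sigma)-\sigma/2}=\frac{\phi(\zeta)}{\phi(\gamma)}.$$
Substitute $s=2\log\{(\gamma+u)/(\kappa\gamma)\}$, for which $ds/du=2/(\gamma+u)$. We find that $\zeta$ has density
$$g(u)=(1+o(1))\,\phi(u)\,\frac\gamma{\gamma+u},\qquad\text{uniformly for }-r'\gamma\le u<2\gamma.\tag{B.1}$$
In particular $g\le C\phi$, and so $\mathbb E\zeta^2=O(1)$. The normal tail beyond $y$ is concentrated on $[y,y+1]$, with $y/\gamma\to r$ and $K\bar\Phi(y)\to\lambda e^{-s}/2$. This proves both limits for $Y=\zeta$.

**Step 2: the minimum over $J$.** From now on we work outside $\mathcal B$. By the definition of $J$,
$$\zeta-3\eta\gamma\le\min_JZ\le\zeta\le\max_JZ.$$
Since $\eta\gamma=o(1/z)$, both limits hold for $Y=\min_JZ$.

**Step 3: the window is usually short.** The process $B(u)=\{W(\sigma(1+u))-W(\sigma)\}/\sqrt\sigma$ is a Brownian motion independent of the past at $\sigma$. Write $v=\sqrt{1+u}$. If $\sigma(1+u)\in J$, then $u\le9/\kappa^2$ and
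$$Z(\sigma(1+u))=\frac{\zeta+B(u)}v\ge(1-\eta)(\gamma+\zeta)v-\gamma.\tag{B.2}$$
For $|\zeta|\le2z$ and $u\le1$, this inequality and $v\le1+u/2$ imply
$$B(u)\ge(\gamma/2+\zeta)u-6\eta\gamma\ge-2zu-6\eta\gamma.$$

Put $u_0=\eta\gamma/z$, so that $\eta\gamma=o(\sqrt{u_0})$ and $\sqrt{u_0}=o(1/z)$. With probability tending to one, $B$ falls below $-8\eta\gamma$ before time $u_0$. In that case $J\subset[\sigma,\sigma(1+u_0)]$, and on this interval $|Z-\zeta|\le\max_{[0,u_0]}|B|+zu_0$. Hence, for each fixed $\varepsilon>0$,
$$\mathbb P\big(\max_JZ>\zeta+\varepsilon/z\ \big|\ \zeta\big)\to0\qquad\text{uniformly over }|\zeta|\le2z.\tag{B.3}$$
By Step 1, $\mathbb P(|\zeta|>2z)=o(1/K)$. Therefore
$$(1-o(1))\,\mathbb P(\zeta<-y-\varepsilon/z)-o(1/K)\le\mathbb P\big(\max_JZ<-y\big)\le\mathbb P(\zeta<-y)+o(1/K).$$
Letting $\varepsilon\downarrow0$ gives the lower-tail limit for $\max_JZ$.

**Step 4: large excursions.** For fixed $A\ge1$, (B.3) shows that the range $y-A/z\le\zeta\le y-\varepsilon/z$ contributes $o(1/K)$ to $\mathbb P(\max_JZ>y)$. It remains to prove
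$$K\,\mathbb P\big(\zeta<y-A/z,\ \max_JZ>y\big)\le Ce^{-A/C}+o(1),\tag{B.4}$$
with $C$ independent of $A$.

If $\zeta<0$, the event requires $B(u)/\sqrt{1+u}>y$ for some $u\le9/\kappa^2$. This fixed continuous Gaussian process has maximal variance strictly below one. Since $y^2\sim2\log K$, the Borell–TIS inequality bounds the probability by $o(1/K)$.

Now suppose $\zeta\ge0$ and $d:=y-\zeta>A/z$. At the first time in $J$ at which $Z=y$, inequality (B.2) gives
$$v\le v_\star:=\frac{\gamma+y}{(1-\eta)(\gamma+\zeta)}=1+(1+o(1))\frac d{\gamma+\zeta}.$$
Here we used $\eta=o(d/\gamma)$. For large $T$ it follows that
$$y(v_\star-1)\le r'd,\qquad u_\star:=v_\star^2-1\le Cd/\gamma.$$

Thus $B$ must reach the concave curve $y\sqrt{1+u}-\zeta$ by time $u_\star$. It must therefore reach the chord $d+bu$ by that time, where $bu_\star=y(v_\star-1)\le d$.

Put $m=d+bu_\star=yv_\star-\zeta$ and $\vartheta=m/u_\star\ge2b$. At a crossing of the chord at a time $u\le u_\star$,
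$$\vartheta B(u)-\frac{\vartheta^2u}2\ge\vartheta d+\vartheta\Big(b-\frac\vartheta2\Big)u_\star=\frac{m^2}{2u_\star}.$$
By the maximal inequality for the exponential martingale, the conditional probability of a crossing is at most $e^{-m^2/(2u_\star)}$. Moreover,
$$\frac{m^2}{u_\star}=y^2-\zeta^2+\frac{(y-\zeta v_\star)^2}{u_\star},\qquad y-\zeta v_\star=d-\zeta(v_\star-1)\ge(1-r')d.$$
So the conditional probability is at most $\{\phi(y)/\phi(\zeta)\}\,e^{-\gamma d/C}$. Integrating against $g\le C\phi$ gives at most
$$C\phi(y)\int_{A/z}^\infty e^{-\gamma t/C}\,dt\le\frac{C\phi(y)}z\,e^{-A/C}\le\frac CK\,e^{-A/C},$$
where we used $\gamma\ge z$. This proves (B.4). Letting $A\to\infty$ and $\varepsilon\downarrow0$ gives the upper-tail limit for $\max_JZ$. ∎

### B.3. Proof of Lemma 5.5

**(a)** We follow the standard argument of [11, Chapter 8]. For $n\ge\gamma^2/((1-\varepsilon)x)^2$,
$$\mathbb P(\tau_a(x)>n)\le\mathbb P(S_a(n)>\varepsilon xn)\le e^{-n\varepsilon^2x^2/2}.$$
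Summing over $n$ gives the first claim.

Let $a$ be suboptimal. We have $n_a\le\tau_a((1-\varepsilon)\Delta_a)$ unless the index of a fixed optimal arm falls to $\mu^\star-\varepsilon\Delta_a$ or below. That event has probability at most
$$\sum_{n\ge1}e^{-(\gamma+\varepsilon\Delta_a\sqrt n)^2/2}\le\frac{2T^{-c}}{\varepsilon^2\Delta_a^2}.$$
Since $n_a\le T$ and $c\ge1$, we obtain $\Delta_a^2\,\mathbb En_a\le(1-\varepsilon)^{-4}\gamma^2+O_\varepsilon(1)$ uniformly over $\Theta_T$. Let $T\to\infty$ and then $\varepsilon\downarrow0$.

**(b)** If $\mathbb E\chi\le c$, then $\mathbb P(\chi\le2c)\ge1/2$. Hence
$$\bar f_k(c)\le\tfrac12\{f_k(2c)+1-\alpha\}<1-\alpha.$$
If $c=1$, then $\chi=1$ almost surely, so $\bar f_k(1)=f_k(1)$.

Finally, let $\alpha\le1/2$, so that $\lambda<1$. Regard $\psi_k=(1+\beta/y)^k$ and $f_k=e^{-\lambda\psi_k}$ as functions of $y=c-\beta>0$. The sign of $f_k''$ is the sign of
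$$\lambda-\frac{\psi_k''}{(\psi_k')^2}=\lambda-\frac{k+1+2y/\beta}{k\psi_k}.$$
This expression decreases in $y$ and is negative for $y\ge\beta$. Thus $f_k$ is first convex and then concave, and every $y\ge\beta$ lies in the concave part. The tangent at such a point takes at zero the value
$$f_k(y)\Big(1-\frac{\lambda k\psi_k\beta}{y+\beta}\Big)\ge f_k(y)\Big(1-\frac{\lambda\beta}y\Big)\ge0=f_k(0+).$$
The tangent dominates $f_k$ on the concave part and at both ends of the convex part, so it dominates $f_k$ everywhere. Hence $\bar f_k(c)=f_k(c)$ for $c\ge2\beta$. ∎
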